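# On Statistical Learning of Convex Bodies and Log-Concave Densities: $e^{O(d\log\log d)}$ Samples Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the sample complexity of learning a log-concave density in $\mathbb R^d$ depends on the dimension. A special case is learning a convex body from uniform points in its interior. At constant accuracy, $e^{\Omega(d)}$ samples are known to be necessary. Maximum likelihood needs $d^{\Omega(d)}$ samples, and to our knowledge no estimator was known to use fewer. We prove that $\left(C\epsilon^{-1}\log(d/\epsilon)\right)^{d/2}$ samples suffice for squared Hellinger error $\epsilon\ge e^{-d}$, where $C$ is universal. This determines the minimax risk up to one logarithmic factor, uniformly in the dimension. It also shows that maximum likelihood is suboptimal by a super-exponential factor in the sample size. The proof compares score functions along the heat flow and approximates them in the low eigenspaces of a Stein operator.

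## 1 Introduction

Many distributions used to model high-dimensional data have a log-concave density. Examples include the Gaussian and exponential laws and the uniform distribution on a convex body. Log-concavity alone makes density estimation possible, without smoothness assumptions or a parametric form. For fixed $d\ge2$, the best squared Hellinger error attainable from $n$ samples is $n^{-2/(d+1)}$, up to logarithms and a factor depending on $d$ [KS16, KDR19].

In high dimensions, that factor determines the answer. An error of $c_d\,n^{-2/(d+1)}$ becomes small only when $n$ exceeds $c_d^{(d+1)/2}$. The best lower bound has $c_d$ of constant order [KDR19]. Even for convex bodies, the best upper bound known to us has $c_d$ of order $d$, and it is attained by the convex hull of the sample. Thus the number of samples needed to learn a convex body to error $0.01$ was known only to lie between $e^{\Omega(d)}$ and $d^{O(d)}$. Goyal and Rademacher [GR09], who proved the first super-polynomial lower bound, already pointed out the lack of a matching upper bound. Are $d^{\Omega(d)}$ samples necessary? Is maximum likelihood still nearly optimal when $d$ grows?

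We answer both questions negatively. For every log-concave density and every $\epsilon\in[e^{-d},1/2]$,
$$
n=\left(\frac{C\log(d/\epsilon)}{\epsilon}\right)^{d/2}\tag{1}
$$
samples suffice for squared Hellinger error $\epsilon$. The lower bound is $(c/\epsilon)^{d/2}$. At constant accuracy, (1) is $e^{O(d\log\log d)}$. A convex body can therefore be learned long before the convex hull of the sample fills a noticeable part of it.

The result has two limitations. We do not know whether the logarithm in (1) can be removed. Also, our estimator searches a finite net, and we make no claim about its running time.

Section 1.1 discusses earlier work and Section 2 fixes notation. Section 3 states the results and explains the method, and Section 4 concludes. All proofs are in the appendices.

### 1.1 Related Works

Earlier work comes from two communities.

In learning theory, Frieze, Jerrum and Kannan [FJK96] raised the problem of learning convex sets from uniform samples. Goyal and Rademacher [GR09] proved a lower bound of $2^{\Omega(\sqrt{d/\epsilon})}$ samples. With labeled Gaussian examples, $2^{\tilde O(\sqrt d)}$ samples suffice at constant accuracy [KOS08]. That result expands the unknown set in a basis adapted to a known reference measure, which our problem does not provide.

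In statistics, the rate for convex bodies in fixed dimension is given in [Bru16]. Log-concave densities are treated in [KS16, DKS17, CDSS18, KDR19]. The closest work is that of Kur, Dagan and Rakhlin [KDR19]. They show that the maximum likelihood estimator (MLE) is rate optimal up to logarithms for fixed $d$, and they prove the lower bound $cn^{-2/(d+1)}$ with a universal $c$. The upper bounds in these papers, like the classical entropy bound of Bronshtein [Bro76], have dimension-dependent constants.

Our proof uses several existing ideas:

- Bounding a divergence by integrated score errors is standard in the analysis of diffusion models [CCL+23].
- The Stein kernel that we use, and its upper bound, are due to Fathi [Fat19].
- Our functional inequality adapts Serre's transport argument for positive tensors with controlled divergence [Ser18]; see also [CE02].
- Lemma 6 is a variant of correlation rounding [RT12, Eld20].
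- The proof of Theorem 2 uses soft covering [Wyn75] and the slicing theorem [KL25].

## 2 Notation and Definitions

Throughout, $d\ge2$. We write $\gamma_t$ for the density of $\mathcal N(0,tI)$ and $f_t\triangleq f*\gamma_t$. For densities $f,g$, let
$$
h^2(f,g)\triangleq\frac12\int(\sqrt f-\sqrt g)^2,\qquad 
\Delta(f,g)\triangleq\frac12\int\frac{(f-g)^2}{f+g}.
$$
We use the standard relations $h^2\le\Delta\le2h^2\le\mathrm{KL}$ and $h^2\le\mathrm{TV}$. The minimax risk of a class $\mathcal F$ is
$$
\mathcal R_n(\mathcal F)\triangleq\inf_{\hat f}\sup_{f\in\mathcal F}\mathbb E\,h^2(\hat f,f).
$$
Constants $c,C$ may change between occurrences. They are universal, except that they may depend on the parameters $A,A'$ where these appear.

A log-concave density $p$ with mean $z_0$ and covariance $\Sigma$ has the following properties.

- **(F1)** $\int\sqrt p\le2^d\|p\|_\infty^{-1/2}$. To see this, integrate $\sqrt{p(x)p(z)}\le p(\frac{x+z}2)$ over $x$.
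- **(F2)** $p(z_0)\ge e^{-d}\|p\|_\infty$ [Fra97].
- **(F3)** $(2\pi e)^{-d/2}\le\|p\|_\infty\sqrt{\det\Sigma}\le C^d$. The lower bound follows from Gaussian maximality of entropy. The upper bound is the slicing theorem [KL25].
- **(F4)** If $z_0=0$ and $\Sigma=I$, then $p(z)\ge2^{-d}p(0)$ for $|z|\le1/9$ [LV07, Theorem 5.14].

**Definition 1.** Let $\mathcal I$ be the class of log-concave densities with $|z_0|\le1$ and $I/2\preceq\Sigma\preceq2I$.

**Definition 2.** A density is *regular* if it equals $e^{-V}$ on some Euclidean ball and vanishes elsewhere, where $V$ is smooth and convex on $\mathbb R^d$. For $A\ge1$, let $\mathcal S_A$ be the class of regular densities $g$ with mean zero, $\nabla^2V\succeq I$ and $\|g\|_\infty\le e^{Ad}$.

For $g\in\mathcal S_A$, put $V_{g,t}\triangleq-\log g_t$. We call $\nabla V_{g,t}$ the *score*. Standard properties of strongly log-concave measures give
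$$
\mathrm{Cov}(g)\preceq I,\qquad \frac{I}{1+t}\preceq\nabla^2V_{g,t}\preceq\frac It.\tag{2}
$$

## 3 Statistical Learning of Log-Concave Densities: Method and Results

**Theorem 1 (Sample Complexity).** *Let $\mathcal F$ be a class of log-concave densities on $\mathbb R^d$ that is closed under invertible affine maps. Let $\epsilon\in[e^{-d},1/2]$ and $\zeta\in(0,1)$. If*
$$
n\ge\left(\frac{C\log(d/\epsilon)}{\epsilon}\right)^{d/2}\log\frac2\zeta,
$$
*then there is an estimator $\hat f$, with values in $\mathcal F$, such that for every $f\in\mathcal F$ we have $h^2(\hat f,f)\le\epsilon$ with probability at least $1-\zeta$.*

For uniform distributions on convex bodies, the output is a convex body $\hat K$. The guarantee then reads $|K\cap\hat K|\ge(1-\epsilon)\sqrt{|K||\hat K|}$. This implies $|K\cap\hat K|\ge(1-\epsilon)^2\max(|K|,|\hat K|)$, so the total variation error is at most $2\epsilon$.

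**Corollary 1 (Minimax Risk and the MLE).** *Let $\mathcal F$ be the class of all log-concave densities on $\mathbb R^d$, or the class of uniform densities on convex bodies. For $1\le n\le e^{d^2/2}$,*
$$
c\,n^{-2/d}\ \le\ \mathcal R_n(\mathcal F)\ \le\ C\Big(\log d+\frac{\log n}{d}\Big)n^{-2/d}.
$$
*Every estimator supported on the convex hull of the sample, including the MLE for either class, has worst-case risk at least $c\min\{1,d\,n^{-2/d}\}$.*

In this range of $n$, the quantities $n^{-2/d}$ and $n^{-2/(d+1)}$ differ by a factor of at most $e$. The two lower bounds are not new, and the first is due to [KDR19]. We include short proofs for completeness. For $n\le d^{O(d)}$, the corollary reduces the gap in the minimax risk from $O(d)$ to $O(\log d)$.

Theorem 1 follows from an entropy bound.

**Theorem 2 (Metric Entropy).** *Let $A\ge1$ and $\epsilon\in[e^{-Ad},1/2]$. There is a set $\mathcal M$ of densities with*
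$$
\log|\mathcal M|\le\left(\frac{C\log(d/\epsilon)}{\epsilon}\right)^{d/2}
$$
*such that every $f\in\mathcal I$ satisfies $h^2(f,g)\le\epsilon$ for some $g\in\mathcal M$.*

Each member of $\mathcal I$ is close to a mixture of $C^d$ slightly smoothed, strongly log-concave densities. The main step is therefore the following.

**Theorem 3 (Packing of Strongly Log-Concave Densities).** *Let $A\ge1$ and $\epsilon,t_0\in[e^{-Ad},1/2]$. If $\mathcal P\subset\mathcal S_A$ satisfies $\Delta(f_{t_0},g_{t_0})>\epsilon$ for all distinct $f,g\in\mathcal P$, then*
$$
\log|\mathcal P|\le\left(\frac C\epsilon\log\frac{d}{\epsilon t_0}\right)^{d/2}.
$$

The proof has three parts. First, each reference density $g_t$ has a space of dimension $(CL)^{d/2}$ that approximates Lipschitz gradients of convex functions in $L^2(g_t)$, with squared error proportional to $1/L$. This alone does not give a short description of an unknown density, because the space depends on that density.

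Second, a very large packing carries a diffuse prior under which every linear statistic of the score is almost constant. Draw $f$ and $g$ independently from this prior. The space attached to $g$ is then independent of $f$. Consequently, the score of $f$ is close to the mean score, provided the error is measured under $g$.

Third, along the heat flow, the change of $\Delta(f_t,g_t)$ weighs the difference of the scores by at most $\min(f_t,g_t)$. Each score can therefore be measured under the *other* density, which is the estimate that the second part provides. Hence $f$ and $g$ are close, contradicting the packing property. The logarithm in our bounds counts the scales of the heat flow.

## 4 Conclusions

Log-concave densities and convex bodies can be learned to constant accuracy from $e^{O(d\log\log d)}$ samples, whereas maximum likelihood needs $e^{\Omega(d\log d)}$. It remains open whether $e^{O(d)}$ samples suffice, and whether (1) can be achieved in time polynomial in the sample size.

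## Appendix A: Proof of Theorems

The lemmas stated here are proved in Appendix B.

### Proof of Theorem 1

One-dimensional log-concave laws have uniformly bounded kurtosis. By Chebyshev's inequality, the empirical mean and covariance of $Cd^2$ samples therefore give, with probability $0.95$, an affine map that sends $f$ into $\mathcal F\cap\mathcal I$. Apply this map to the remaining samples.

Take the set $\mathcal M$ of Theorem 2 at accuracy $c_0\epsilon$, for a small universal $c_0$ and a suitable universal $A$. Replace each member by a density in $\mathcal F\cap\mathcal I$ within squared distance $c_0\epsilon$, or discard it if there is none. The resulting set covers $\mathcal F\cap\mathcal I$ at accuracy $4c_0\epsilon$.

The Le Cam–Birgé estimator [Bir06] uses $n'$ samples to select $\hat f$ from a finite set $\mathcal M$ so that, with probability $0.95$,
$$
h^2(\hat f,f)\le C\Big(\min_{g\in\mathcal M}h^2(f,g)+\frac{1+\log|\mathcal M|}{n'}\Big).
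$$
Since $1/\epsilon\le e^d$, the sample size (1) makes this at most $\epsilon/9$. Undoing the affine map preserves $h$.

Repeat the procedure $O(\log(2/\zeta))$ times. With probability $1-\zeta$, more than half of the outputs are within $\sqrt\epsilon/3$ of $f$. Return any output that is within $2\sqrt\epsilon/3$ of more than half of the outputs. It is within $\sqrt\epsilon$ of $f$. $\square$

### Proof of Theorem 2

We make six approximations of $f\in\mathcal I$, each with squared Hellinger error at most $\epsilon$.

First, convolve $f$ with a very narrow Gaussian and condition on a very large ball. We may thus assume that $f$ is regular, with mean of norm at most $2$ and covariance between $I/4$ and $4I$.

**Lemma 1.** *If $f$ is log-concave with covariance at least $I/4$, then $\mathrm{TV}(f,f_t)\le108\,d^{3/2}\sqrt t$.*

Second, replace $f$ by $f_{t_0}$, where $t_0=\epsilon^2/(108^2d^3)$.

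Next, let $X\sim f$ and $Y=X+G$, with $G$ an independent standard Gaussian. The conditional density of $X$ is $f(x\mid y)=f(x)\gamma_1(y-x)/f_1(y)$. Define
$$
\mathcal Y\triangleq\big\{y:\ f_1(y)\ge e^{-ad},\ \ |\mathbb E[X\mid Y=y]|\le e^{ad}\big\}.
$$
By (F1) and (F3),
$$
\mathbb P\big(f_1(Y)<e^{-ad}\big)\le e^{-ad/2}\int\sqrt{f_1}\le C^de^{-ad/2}.
$$
Together with Markov's inequality, this gives $\mathbb P(Y\notin\mathcal Y)\le\epsilon$ for a sufficiently large $a=a(A)$. The volume of $\mathcal Y$ is at most $e^{ad}$. For $y\in\mathcal Y$, (F3) gives $f(\cdot\mid y)\le C^d$. Hence $f(\cdot\mid y)$ is a translate of a member of $\mathcal S_{A'}$, for some $A'=A'(A)$. Enlarge $A'$ so that $\epsilon,t_0\ge e^{-A'd}$.

Third, $\bar f\triangleq\mathbb E[f(\cdot\mid Y)\mid Y\in\mathcal Y]$ satisfies $\mathrm{TV}(f,\bar f)\le\epsilon$.

Fourth, draw $y_1,\dots,y_N$ independently from the law of $Y$ given $Y\in\mathcal Y$, and put $\tilde f=\frac1N\sum_jf(\cdot\mid y_j)$. By Cauchy–Schwarz and $\gamma_1\le1$,
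$$
\mathbb E\|\tilde f-\bar f\|_1^2\le\mathbb E\int\frac{(\tilde f-\bar f)^2}{f}
\le\frac2N\int_{\mathcal Y}\int\frac{f(x)\gamma_1(y-x)^2}{f_1(y)}\,dx\,dy\le\frac{2e^{ad}}N.
$$
With $N=\lceil2e^{ad}/\epsilon^2\rceil\le C^d$, some choice of the $y_j$ has $\mathrm{TV}(\tilde f,\bar f)\le\epsilon$. The last two approximations remain valid after convolution with $\gamma_{t_0}$. We have thus reached a density of the form
$$
\frac1N\sum_{j=1}^Ng^{(j)}_{t_0}(\cdot-z_j),\qquad g^{(j)}\in\mathcal S_{A'},\quad|z_j|\le e^{ad}.
$$

Fifth, round each $z_j$ to within $\epsilon\sqrt{t_0}$, using a fixed grid of $e^{Cd^2}$ points. Because of the Gaussian convolution, this costs at most $\epsilon$ in total variation.

Sixth, replace each $g^{(j)}$ by its nearest member in a fixed maximal packing $\mathcal P\subset\mathcal S_{A'}$ from Theorem 3. By joint convexity of $h^2$, this also costs at most $\epsilon$.

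The total error is at most $36\epsilon$. The logarithm of the number of possible results is at most $N(\log|\mathcal P|+Cd^2)$. Theorem 3 and a rescaling of $\epsilon$ complete the proof. $\square$

### Proof of Theorem 3

It suffices to treat finite $\mathcal P$. Set
$$
\kappa=2A+5,\qquad T=\frac{16d}{\epsilon},\qquad R=\frac{64(\kappa+1)d}{\epsilon}.
$$
Each of $T$, $R$, $1/t_0$ and $1/\epsilon$ is at most $C^d$. For $g\in\mathcal S_A$, define the convex body
$$
B_g\triangleq\{x:\ V_{g,t_0}(x)\le\min V_{g,t_0}+\kappa d\}.
$$
Let $\|x\|_g=\inf\{r>0:x\in rB_g\}$ be its gauge, which need not be symmetric. Let $w_g(y)=\max_{z\in B_g}z\cdot y$ be its support function.

**Lemma 2.** *For every $g\in\mathcal S_A$:*

1. *$g_t\le C^d\gamma_{2(1+t)}$ for all $t>0$.*
2. *$B_g$ contains the centered ball of radius $\sqrt{t_0}$ and lies in the centered ball of radius $C\sqrt d$.*
3. *$\int(\|x\|_g-1)_+\,g_{t_0}\le\epsilon$.*
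4. *$\int w_g(\nabla V_{g,t})\,g_t\le(\kappa+1)d$ for all $t\ge t_0$.*

*Moreover, $\mathcal S_A$ can be partitioned into at most $\exp(C^d)$ classes such that $B_g\subset2B_f$ whenever $f$ and $g$ are in the same class.*

We may therefore assume that $\mathcal P$ lies in one class. For $t\in[t_0,T]$, define the *truncated score*
$$
m_{g,t}(x)\triangleq\operatorname*{argmax}_{y:\ w_g(y)\le R}\ \{x\cdot y-V_{g,t}^*(y)\},
$$
where $*$ denotes the Legendre transform.

**Lemma 3.** *The map $m_{g,t}$ is $1/t$-Lipschitz and is the gradient of a convex function. It equals $\nabla V_{g,t}$ wherever $w_g(\nabla V_{g,t})\le R$. Moreover, $\|m_{g,t}\|_\infty\le C^d$ and $\|m_{g,t}-m_{g,t'}\|_\infty^2\le C^d|t-t'|$.*

The next three lemmas are the ingredients described in Section 3.

**Lemma 4 (Divergence along the Heat Flow).** *For $f,g\in\mathcal S_A$ and $t\in[t_0,T]$,*
$$
\Delta(f_t,g_t)\le\frac\epsilon8+\frac12\int_t^T\!\!\int\min(f_u,g_u)\,|m_{f,u}-m_{g,u}|^2\,dx\,du.
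$$

**Lemma 5 (Approximation of Convex Gradients).** *Let $g\in\mathcal S_A$, $t>0$ and $A',L\ge1$. There is a subspace $\mathcal E_{g,t}\subset L^2(g_t;\mathbb R^d)$ of dimension at most $(CL)^{d/2}$ with the following property. If $m$ is a bounded, $1/t$-Lipschitz gradient of a convex function, then*
$$
\operatorname{dist}^2(m,\mathcal E_{g,t})\le\frac1{Ldt}\int x\cdot m(x)\,g_t(x)\,dx+e^{-A'd}\|m\|_\infty^2.
$$

**Lemma 6 (A Diffuse Prior with Small Covariance).** *Let $\Phi$ map a finite set $\mathcal P$ into a Hilbert space, with $\|\Phi\|\le b$, and let $\beta>0$. There is a probability measure $\mu$ on $\mathcal P$ such that*
$$
\max_f\mu(f)\le\frac{e^{4\beta b^2}}{|\mathcal P|},\qquad
\operatorname{Var}_\mu\langle\Phi,v\rangle\le\frac{\|v\|^2}{2\beta}\quad\text{for all }v.
$$

**Step 1: the error in Lemma 5.** Fix $f,g\in\mathcal P$ and $t\in[t_0,T]$, and write $m=m_{f,t}$. Let $X\sim g_{t_0}$ and $X'=X+\sqrt{t-t_0}\,G$, so that $X'\sim g_t$. Gaussian integration by parts and $\operatorname{div}m\le d/t$ give
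$$
\begin{aligned}
\mathbb E\,X'\cdot m(X')&\le d+\mathbb E\,X\cdot m(X')\\
&\le d+2\,\mathbb E\big[\|X\|_g\,w_f(m(X'))\big]\\
&\le d+2\int w_f(m)\,g_t+2R\epsilon.
\end{aligned}
$$
The second line uses $B_g\subset2B_f$. The third uses $0\le w_f(m)\le R$ and Lemma 2(3).

Pointwise, $g_t\le3f_t+(f_t-g_t)^2/(f_t+g_t)$. Also, $w_f(m)\le\min\{R,w_f(\nabla V_{f,t})\}$ by Lemma 3. Hence Lemma 2(4) gives
$$
\int w_f(m)\,g_t\le3(\kappa+1)d+2R\,\Delta(f_t,g_t).
$$
For a constant $C_1=C_1(A)\ge1$, we conclude that
$$
\int x\cdot m_{f,t}\ g_t\le C_1d\left(1+\frac{\Delta(f_t,g_t)}\epsilon\right).\tag{3}
$$

Set
$$
L=\frac{16C_1}{\epsilon}\log\frac T{t_0},\qquad\eta=\frac{\epsilon}{64T}.
$$
Choose $A'=A'(A)$ so that $e^{-A'd}\|m_{f,t}\|_\infty^2\le\eta$ for all $f$ and $t$. Let $D=(CL)^{d/2}$ be the resulting dimension bound in Lemma 5.

**Step 2: the prior.** By Lemma 3, there is a grid $t_0=u_0<\dots<u_J=T$, with $J\le C^d$ and spacing at most one, such that
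$$
\|m_{f,u}-m_{f,u_j}\|_\infty^2\le\eta\qquad\text{for all }f\text{ and all }u\in[u_{j-1},u_j].
$$
Put $\rho_j=\gamma_{2(1+u_j)}$. By Lemma 2(1), $g_u\le C_2^d\rho_j$ on the same interval, for some $C_2=C_2(A)$. Apply Lemma 6 to
$$
\Phi(f)=(m_{f,u_j})_{j=1}^J\in\bigoplus_{j=1}^JL^2(\rho_j;\mathbb R^d),
$$
with $b^2\le C^d$ and $\beta=C_2^dD/\eta$. From now on, $f$ and $g$ are independent draws from the resulting prior $\mu$. Write $\bar m_u=\mathbb E_f\,m_{f,u}$.

**Step 3: the variance of the score.** Fix $g$ and $u\in[u_{j-1},u_j]$. Let $\Pi$ be the orthogonal projection onto $\mathcal E_{g,u}$. Unmarked norms in this step are those of $L^2(g_u)$.

For a unit vector $e\in\mathcal E_{g,u}$, we have
$$
\langle m,e\rangle_{L^2(g_u)}=\langle m,eg_u/\rho_j\rangle_{L^2(\rho_j)},\qquad\|eg_u/\rho_j\|^2_{L^2(\rho_j)}\le C_2^d.
$$
Summing the variance bound of Lemma 6 over an orthonormal basis gives $\mathbb E_f\|\Pi(m_{f,u_j}-\bar m_{u_j})\|^2\le\eta/2$. By the choice of the grid,
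$$
\mathbb E_f\|\Pi(m_{f,u}-\bar m_u)\|^2\le3\eta.
$$
The variance of $(I-\Pi)m_{f,u}$ is at most its second moment, which is bounded by Lemma 5 and (3). Let $\delta=\sup_{t_0\le t\le T}\mathbb E\,\Delta(f_t,g_t)$, which is at most one. Averaging over $g$ yields
$$
\mathbb E\int g_u\,|m_{f,u}-\bar m_u|^2\le4\eta+\frac{C_1}{Lu}\Big(1+\frac\delta\epsilon\Big).\tag{4}
$$

**Step 4: conclusion.** Pointwise,
$$
\min(f_u,g_u)\,|m_{f,u}-m_{g,u}|^2\le2g_u\,|m_{f,u}-\bar m_u|^2+2f_u\,|m_{g,u}-\bar m_u|^2.
$$
By symmetry, (4) bounds both terms on the right. Lemma 4 therefore gives
$$
\delta\le\frac\epsilon8+8T\eta+\frac{2C_1}L\Big(1+\frac\delta\epsilon\Big)\log\frac T{t_0}=\frac{3\epsilon}8+\frac\delta8.
$$
Thus $\delta<\epsilon/2$. Since $\Delta(f_{t_0},g_{t_0})>\epsilon$ unless $f=g$, we obtain
$$
\frac12\le\mathbb P(f=g)\le\frac{e^{4\beta b^2}}{|\mathcal P|}.
$$
Hence $\log|\mathcal P|\le\log2+4\beta b^2\le(CL)^{d/2}$. Summing over the classes of Lemma 2 adds only $C^d$. $\square$

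## Appendix B: Proofs of Lemmas and Corollaries

### Proof of Corollary 1

*Upper bound.* Let $\ell=\log d+\frac2d\log n$ and $\epsilon=C_3\,\ell\,n^{-2/d}$, for a large constant $C_3$. We may assume that $\epsilon\le1/2$. Then $\epsilon\ge e^{-d}$ and $\log(d/\epsilon)\le\ell$. Theorem 1 applies with $\zeta=\epsilon$ and gives risk at most $2\epsilon$.

*Minimax lower bound.* Let $B$ be the unit ball and $\eta=(8n)^{-2/d}/8$. Let $p$ be the relative volume of a cap of height $\eta$, and $\sigma$ its relative area on the sphere.

The cap lies in a ball of radius $\sqrt{2\eta}$, so $p\le1/(8n)$. Four such caps can be placed disjointly, so $p\le\sigma\le1/4$. If the base of the cap has area $S$, then its volume is at least $\eta S/d$ and its spherical area is at most $S/(1-\eta)$. Hence $p\ge\eta\sigma/2$.

Place $N=\lceil1/(2\sigma)\rceil$ caps in independent uniform directions. Let $E_j$ be the part of cap $j$ that lies in no other cap. A given point lies in one of the other caps with probability at most $(N-1)\sigma\le1/2$. Some placement therefore satisfies
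$$
\sum_j\frac{|E_j|}{|B|}\ge\frac{Np}2\ge\frac\eta8.
$$

Removing any subset of these caps leaves a convex body of volume at least $|B|/4$. Consider two such bodies that differ only in whether cap $j$ is removed. Their $n$-sample laws have total variation at most $4pn\le1/2$. For any estimate, the contributions of $E_j$ to the two squared Hellinger losses sum to at least $|E_j|/(4|B|)$. Averaging over all subsets, as in Assouad's lemma, gives risk at least $\sum_j|E_j|/(16|B|)\ge\eta/128$.

*Convex hull.* Take samples from $B$, and choose $r$ with $(1-r^2)^{d/2}=1/(2n)$. A point $x$ is in the convex hull only if some sample lies in the cap $\{z\in B:z\cdot x\ge|x|^2\}$. For $|x|\ge r$, this has probability at most $n(1-r^2)^{d/2}=1/2$. The expected fraction of $B$ missed by the hull is thus at least $(1-r^d)/2\ge c\min\{1,dn^{-2/d}\}$. A density that vanishes on a fraction $v$ of $B$ has loss at least $1-\sqrt{1-v}\ge v/2$. $\square$

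### Proof of Lemma 1

We may assume that $X\sim f$ is centered. By (F2) and (F4), $f(z)\ge e^{-2d}\|f\|_\infty$ for $|z|\le1/18$. For such $z$ and $s\in(0,1)$, log-concavity gives
$$
f((1-s)x+sz)\ge e^{-2ds}f(x).
$$
The density of $(1-s)X+sz$ is therefore at most $(1-s)^{-d}e^{2ds}f$, so its total variation distance from $f$ is at most $3ds$. Applying this to both $z$ and $0$ gives $\mathrm{TV}(X+sz,X)\le6ds$. Hence $\mathrm{TV}(X+v,X)\le108\,d|v|$ for every $v$. Average over $v\sim\gamma_t$. $\square$

### Proof of Lemma 2

(1) We have $\|g_t\|_\infty\le\min\{e^{Ad},(2\pi t)^{-d/2}\}\le C^d(1+t)^{-d/2}$. By (F2) and (2), the mode $x_*$ of $g_t$ satisfies $|x_*|^2\le2d(1+t)$. Therefore
$$
g_t(x)\le\|g_t\|_\infty\,e^{-|x-x_*|^2/(2(1+t))}\le\|g_t\|_\infty\,e^{d}\,e^{-|x|^2/(4(1+t))}.
$$

For the remaining parts, write $p=g_{t_0}$, $M=\|p\|_\infty$ and $V=V_{g,t_0}-\min V_{g,t_0}$. By (F2), $V(0)\le d$.

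(2) The outer radius follows from strong convexity and the bound on $x_*$. The upper bound in (2) gives $|\nabla V(0)|^2\le2d/t_0$. For $|z|\le\sqrt{t_0}$, it follows that $V(z)\le d+\sqrt{2d}+1/2\le\kappa d$.

(3) If $\|x\|_g=r\ge1$, convexity along the ray through $x$ gives $V(x)\ge(\kappa-1)dr$. By (F1), $\int e^{V/2}p\le2^d$. Markov's inequality then gives
$$
\int(\|x\|_g-1)_+\,p\le\int_1^\infty2^de^{-(A+2)dr}\,\mathrm dr\le e^{-Ad}\le\epsilon.
$$

(4) For $z\in B_g$, convexity gives $z\cdot\nabla V(x)\le\kappa d+x\cdot\nabla V(x)$. Since $\int x\cdot\nabla V\,p=d$, the claim holds at $t_0$.

Let $(X_t)$ be Brownian motion with $X_0\sim g$. For $t'<t$, differentiating $g_t=g_{t'}*\gamma_{t-t'}$ gives
$$
\nabla V_{g,t}(X_t)=\mathbb E\big[\nabla V_{g,t'}(X_{t'})\ \big|\ X_u,\ u\ge t\big].\tag{5}
$$
Jensen's inequality extends the claim to all $t\ge t_0$.

*The partition.* Write $K=B_g$ and $K_0=K\cap(-K)$. We first show that $|K|\le C^d|K_0|$. Log-concavity and Cauchy–Schwarz give
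$$
(p*p)(2x)\le p(x)\int\sqrt{p(x+z)p(x-z)}\,dz\le p(x).
$$
By (F1), $\int\sqrt{p*p}\le4^dM^{-1/2}$, and hence $\|p*p\|_\infty\ge16^{-d}M$. Applying (F2) to $p*p$, we get
$$
(16e)^{-d}M\le\int p(x)p(-x)\,dx\le M^2|K_0|+2e^{-\kappa d}M.
$$
Since $\kappa\ge7$, this gives $|K_0|\ge\frac12(16e)^{-d}/M$. On the other hand, $|K|\le e^{\kappa d}/M$.

Choose a maximal subset of $K$ whose pairwise differences lie outside $K_0/4$. Comparing volumes, it has at most $9^d|K|/|K_0|\le C^d$ points. Round these points to a fixed grid, with Euclidean error at most $\sqrt{t_0}/8$. By part (2), a grid of $e^{Cd^2}$ points suffices, and the rounding errors lie in $K_0/8$. The resulting set $N_g$ satisfies
$$
N_g\subset\tfrac98B_g,\qquad B_g\subset N_g+\tfrac38B_g.
$$
There are at most $\exp(C^d)$ possible sets $N_g$. If $N_f=N_g$, then $w_g\le\frac98w_f+\frac38w_g$, which implies $B_g\subset2B_f$. $\square$

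### Proof of Lemma 3

By (2), $V_{g,t}^*$ is finite and $t$-strongly convex. The maximum defining $m_{g,t}$ is the Legendre transform of $V_{g,t}^*$ restricted to $\{w_g\le R\}$. It is therefore convex, with $1/t$-Lipschitz gradient $m_{g,t}$. The unconstrained maximizer is $\nabla V_{g,t}(x)$, which proves the second assertion. By Lemma 2(2), every feasible $y$ has $|y|\le R/\sqrt{t_0}\le C^d$.

The heat equation gives $\partial_tV_{g,t}=\frac12(\operatorname{tr}\nabla^2V_{g,t}-|\nabla V_{g,t}|^2)$. For feasible $y$, the envelope formula then gives
$$
|\partial_tV_{g,t}^*(y)|\le\tfrac12(d/t_0+|y|^2)\le C^d.
$$
Adding the strong-concavity inequalities at the two maximizers yields
$$
t_0\,|m_{g,t}(x)-m_{g,t'}(x)|^2\le2\sup_{w_g(y)\le R}|V_{g,t}^*(y)-V_{g,t'}^*(y)|\le C^d|t-t'|.\qquad\square
$$

### Proof of Lemma 4

Let $\xi$ be a uniform random sign. Start a Brownian motion $(X_u)$ from $f$ if $\xi=1$, and from $g$ otherwise. Write $\mathbb P_f$ and $\mathbb P_g$ for the two conditional laws. Put $\mathcal G_u=\sigma(X_v:v\ge u)$ and
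$$
M_u\triangleq\mathbb E[\xi\mid\mathcal G_u]=p_u(X_u),\qquad p_u=\frac{f_u-g_u}{f_u+g_u}.
$$
As $u$ decreases, $M_u$ is a bounded continuous martingale, and $\mathbb EM_u^2=\Delta(f_u,g_u)$. Its quadratic variation accumulates at rate $|\nabla p_u(X_u)|^2$, where
$$
\nabla p_u=\frac{2f_ug_u}{(f_u+g_u)^2}\,(\nabla V_{g,u}-\nabla V_{f,u}).
$$
Both $f$ and $g$ are centered with covariance at most $I$. Joint convexity of KL therefore gives $\mathbb EM_T^2\le\mathrm{KL}(f_T\|g_T)\le d/T$.

Run time down from $T$. Let $\theta$ be the first time at which $w_f(\nabla V_{f,u}(X_u))\ge R$ or $w_g(\nabla V_{g,u}(X_u))\ge R$, and set $\theta=t$ if neither occurs in $[t,T]$. Before stopping, both scores equal their truncations. Optional stopping and the inequality $2a^2b^2/(a+b)^3\le\frac12\min(a,b)$ give
$$
\mathbb EM_\theta^2\le\frac dT+\frac12\int_t^T\!\!\int\min(f_u,g_u)\,|m_{f,u}-m_{g,u}|^2\,dx\,du.\tag{6}
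$$

Let $E_f$ be the event that the condition for $f$ holds at $\theta$. Let $E_g$ be the event that only the condition for $g$ holds there. By (5), Lemma 2(4) and Doob's maximal inequality, $\mathbb P_f(E_f)$ and $\mathbb P_g(E_g)$ are both at most $(\kappa+1)d/R$.

On $\mathcal G_\theta$, the laws $\mathbb P_f$ and $\mathbb P_g$ have densities $1+M_\theta$ and $1-M_\theta$ with respect to $\mathbb P$. Since $1\le2(1\pm M_\theta)+M_\theta^2$,
$$
\mathbb P(E_f\cup E_g)\le\frac{4(\kappa+1)d}R+\mathbb E\big[M_\theta^2;\,E_f\cup E_g\big].
$$
Outside $E_f\cup E_g$ we have $\theta=t$, and always $M_t^2\le1$. Hence
$$
\mathbb EM_t^2\le\mathbb EM_\theta^2+\frac{4(\kappa+1)d}R.
$$
Combine this with (6) and the values of $T$ and $R$. $\square$

### Proof of Lemma 5

Let $X\sim g$, and let $\nu$ be the density of $\tilde X=(X+\sqrt t\,G)/\sqrt{1+t}$. By Lemma 2(1), $\nu\le C^d\gamma_2$.

**Step 1: a bounded Stein kernel with large determinant.** We construct a smooth field of symmetric matrices $\tau$ such that
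$$
0\prec\tau\preceq I,\qquad\operatorname{div}(\tau\nu)=-x\nu,\qquad\int(\det\tau)^{-1/2}\,\nu\le C^d.\tag{7}
$$

We use three published results.

- For a centered regular density $g$, there is a smooth convex $\varphi:\mathbb R^d\to\mathbb R$ such that $e^{-\varphi}$ is a density and $\nabla\varphi$ pushes it forward to $g$ [BB13]. Its Hessian is bounded [Kla14, Theorem 1.1]. We translate $\varphi$ so that $e^{-\varphi}$ is centered.
- If $\nabla^2\varphi\preceq\Lambda I$, the Brenier map from $e^{-\varphi}$ to a $1$-strongly log-concave density is $\sqrt\Lambda$-Lipschitz [Caf00, Kol11].
- If $e^{-\varphi}$ is a centered density, then $\int e^{-\varphi^*}\le(2\pi)^d$ [AKM04].

Take $\Lambda=\sup\|\nabla^2\varphi\|_{\rm op}$. As in [Fat19], the second result gives $\Lambda\le\sqrt\Lambda$, so $\Lambda\le1$.

Write $X=\nabla\varphi(Y)$ with $Y\sim e^{-\varphi}$, and let $S=\nabla^2\varphi(Y)$. Integration by parts in $Y$ gives $\mathbb E[Xv(X)]=\mathbb E[S\nabla v(X)]$ for test functions $v$. Define
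$$
\tau(x)\triangleq\mathbb E\Big[\frac{S+tI}{1+t}\ \Big|\ \tilde X=x\Big].
$$
This is a ratio of Gaussian convolutions, hence smooth. The first claim in (7) follows from $\Lambda\le1$. The second follows from integration by parts in $Y$ and in $G$.

For the third claim, note that $\mathbb E\varphi^*(X)=d-\mathbb E\varphi(Y)\le d-\min\varphi$. By Jensen's inequality,
$$
(2\pi)^d\ge\int e^{-\varphi^*}\ge\frac{\mathbb Ee^{-\varphi^*(X)}}{\|g\|_\infty}\ge e^{\min\varphi-(A+1)d}.
$$
Thus $\min\varphi\le Cd$. The change of variables $\det\nabla^2\varphi=e^{-\varphi}/g(\nabla\varphi)$ and (F1) give
$$
\mathbb E(\det S)^{-1/2}\le\|g\|_\infty^{1/2}\int e^{-\varphi/2}\le C^d.
$$
Finally, $\tau(\tilde X)\succeq\mathbb E[S\mid\tilde X]$, and $\det^{-1/2}$ is decreasing and convex on positive definite matrices. This proves (7).

**Step 2: a logarithmic Sobolev inequality.** Put
$$
\omega=-\log(\nu\det\tau),\qquad\mathcal D(v)=\int\nabla v^{\mathsf T}\tau\nabla v\ \nu.
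$$
Let $v\in C_c^\infty$ be such that $\rho=v^2\nu$ is a probability density. Let $\nabla\psi$ be the Brenier map from $\rho$ to the uniform law on the centered ball of radius $\sqrt d$. We take $\psi$ convex and $\sqrt d$-Lipschitz on $\mathbb R^d$.

That ball has volume at least one. The Monge–Ampère equation [McC97] and the arithmetic–geometric mean inequality give, $\rho$-almost everywhere,
$$
\rho\det\tau\le\det(\tau\nabla^2\psi)\le\big(\operatorname{tr}(\tau\nabla^2\psi)/d\big)^d.
$$
Here $\nabla^2\psi$ is the Alexandrov Hessian, which is dominated by the distributional Hessian. Using (7), and in particular $\tau^2\preceq\tau$,
$$
\begin{aligned}
\int\operatorname{tr}(\tau\nabla^2\psi)\,\rho
&\le-\int\nabla\psi\cdot\operatorname{div}(\tau\rho)
=\int\nabla\psi\cdot(xv^2-2v\,\tau\nabla v)\,\nu\\
&\le\sqrt d\,\Big(\int|x|\rho+2\sqrt{\mathcal D(v)}\Big).
\end{aligned}
$$
Jensen's inequality now yields
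$$
\int v^2\log v^2\ \nu\le\int\omega\rho+\frac d2\log\frac{2\int|x|^2\rho+8\mathcal D(v)}d.
$$
Since $\log z\le sz+\log(1/s)$, for every $s\in(0,1]$ we obtain
$$
\int v^2\log v^2\ \nu\le\int(\omega+|x|^2)\,\rho+4s\,\mathcal D(v)+\frac d2\log\frac1s.\tag{8}
$$

**Step 3: absorbing the unbounded term.** The $\nu$-expectations of $\nu^{-1/2}$, $(\det\tau)^{-1/2}$ and $e^{|x|^2/8}$ are all at most $C^d$. Hölder's inequality gives $\int e^{(\omega+|x|^2)/16}\nu\le C^d$. For a sufficiently large $a=a(A,A')$, it follows that
$$
Z\triangleq(\omega+|x|^2-ad)_+\qquad\text{satisfies}\qquad\int Z^3\nu\le e^{-A'd}.
$$

Let $Q$ be the closure in $L^2(\nu)$ of the form $\mathcal D(v)+L\int Z^3v^2\nu$ on $C_c^\infty$. It is a Dirichlet form, and we denote its nonnegative self-adjoint operator by $H$. By cutoff and mollification, its domain contains all bounded Lipschitz functions.

Insert the elementary bound $Z\le sLZ^3+(sL)^{-1/2}$ into (8). For $s\in(0,1]$ and $\|v\|_{L^2(\nu)}=1$, this gives
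$$
\int v^2\log v^2\ \nu\le4sQ(v)+k(s),\qquad k(s)=ad+\frac d2\log\frac1s+(sL)^{-1/2}.\tag{9}
$$
Fatou's lemma extends (9) to the whole form domain. For $s>1$, it holds with $k(s)=k(1)$.

**Step 4: counting eigenvalues.** The Davies–Simon theorem [Dav89, Corollary 2.2.8], in our normalization, states that (9) with a continuous nonincreasing $k$ implies
$$
\|e^{-2sH}\|^2_{L^2\to L^\infty}\le\exp\Big(\frac1s\int_0^sk\Big).
$$
Since $\nu$ is a probability density, the Hilbert–Schmidt norm is at most the $L^2\to L^\infty$ norm. Taking $s=1/L$ gives
$$
\operatorname{tr}e^{-4H/L}\le e^{ad+2}(eL)^{d/2}.
$$
Let $\mathcal E$ be the span of the eigenfunctions with eigenvalue at most $Ld$. Then
$$
\dim\mathcal E\le e^{4d}\operatorname{tr}e^{-4H/L}\le(CL)^{d/2},\qquad
\operatorname{dist}^2(v,\mathcal E)\le\frac{Q(v)}{Ld}.\tag{10}
$$

**Step 5: application to $m$.** Put $\tilde m(x)=m(\sqrt{1+t}\,x)$. Its Jacobian $J$ is symmetric and satisfies $0\preceq J\preceq\frac{\sqrt{1+t}}tI$ almost everywhere. By (7),
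$$
\sum_i\mathcal D(\tilde m_i)=\int\operatorname{tr}(\tau J^2)\,\nu
\le\frac{\sqrt{1+t}}t\int\operatorname{tr}(\tau J)\,\nu
=\frac{\sqrt{1+t}}t\int x\cdot\tilde m\ \nu
=\frac1t\int x\cdot m\ g_t.
$$
Also, $L\int Z^3|\tilde m|^2\nu\le Le^{-A'd}\|m\|_\infty^2$. Apply (10) to each coordinate of $\tilde m$, and let $\mathcal E_{g,t}$ be the rescaled copy of $\mathcal E^d$. The extra factor $d$ in the dimension is absorbed into $C$. $\square$

### Proof of Lemma 6

Let $\mu$ maximize
$$
-\sum_f\mu(f)\log\mu(f)+\beta\,\|\mathbb E_\mu\Phi\|^2
$$
over probability measures on $\mathcal P$. Entropy has infinite inward derivative at the boundary, so $\mu$ has full support. The first-order condition is $\mu(f)\propto\exp(2\beta\langle\mathbb E_\mu\Phi,\Phi(f)\rangle)$. This gives the bound on $\max_f\mu(f)$.

For a unit vector $v$, let $r=\langle\Phi-\mathbb E_\mu\Phi,v\rangle$. The second-order condition at $s=0$ along $(1+sr)\mu$ reads
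$$
2\beta\,\|\mathbb E_\mu[r\Phi]\|^2\le\mathbb E_\mu r^2.
$$
Since $\|\mathbb E_\mu[r\Phi]\|\ge\langle\mathbb E_\mu[r\Phi],v\rangle=\mathbb E_\mu r^2$, we conclude that $\mathbb E_\mu r^2\le1/(2\beta)$. $\square$
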